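\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsthm,amsmath,amssymb,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\rline}{\mathbb{R}}
\newcommand{\expct}{\mathbb{E}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scF}{\mathcal{F}}
\newcommand{\scS}{\mathcal{S}}
\newcommand{\bal}{{\boldsymbol\alpha}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\var}{\mathrm{Var}}

\title{Exact dimension adaptation of Gaussian process models to superpositions of projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the true function depends on one low dimensional projection of its argument, a rescaled Gaussian process with a random projection is known to attain the low dimensional minimax rate up to a power of $\log n$. We show that a sum of a random number of such processes, with truncated spectrum, attains this rate with no logarithmic factor. The same prior adapts to anisotropic smoothness along unknown axes, and to superpositions of infinitely many functions of different projections whose H\"older norms are $p$-summable, $0<p\le1$. Below an explicit threshold on $p$ the superposition is learned as fast as a single term. Above the threshold a second exponent takes over. Matching lower bounds show that both rates are exactly minimax, apart from one boundary case where a gap of $(\log n)^{1/2}$ remains. The results cover regression, classification, density estimation and density regression. The upper bounds hold for every design, and the prior does not depend on the sample size.
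\end{abstract}

\section{Introduction}
\label{intro}

Gaussian process (GP) priors are a standard tool for Bayesian inference on an unknown function \citep{rw06}. A central theoretical result about them, due to \citet{vz09}, is that a square exponential GP with a random rescaling adapts to smoothness. At a H\"older $\alpha$-smooth function $f_0$ of $d$ variables its posterior converges at the rate $n^{-\alpha/(2\alpha+d)}$, up to a logarithmic factor.

\citet{tokdar11} added a random projection to this prior. He showed that if $\alpha>1$ and $f_0$ depends only on a rank $d_0$ projection, the rate becomes $n^{-\alpha/(2\alpha+d_0)}(\log n)^k$ for any $k>d+1$, in regression, classification, density estimation and density regression. For regression and density estimation, \citet{obl24} covered all $\alpha>0$, lowered $k$ to $(d_0+1)\alpha/(2\alpha+d_0)$ and let $d$ grow with $n$. Related priors adapt to anisotropy along known axes \citep{bpd14}, to variable selection and additive structure in high dimensions \citep{yt15,jt21}, and to finite compositions \citep{cr24}. All these rates carry logarithmic factors, and for the closely related heat kernel prior such a factor is known to be real \citep{ckp14}. \citet{gz16} removed it with a block prior for Sobolev functions of one variable, assuming $\alpha>1/2$ and a known norm bound in regression and density estimation.

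The gain from a single projection is fragile. Consider the regression model $Y_i=f_0(X_i)+\xi_i$ with $d=10$ and
\[
f_0(x)=\sum_{k\ge1}\lambda_k\,g_k(e_k'x),
\]
where the $e_k$ are unit vectors and the $g_k$ are uniformly bounded and Lipschitz. With one term the minimax rate is $n^{-1/3}$. Once the $e_k$ span $\rline^{10}$, there is in general no projection that retains all the information about $f_0$, and the single projection prior guarantees only about $n^{-1/12}$. Can a GP model keep the rate $n^{-1/3}$ when there are infinitely many terms? What happens when the $\lambda_k$ decay slowly? Can the logarithmic factors be avoided?

We answer these questions for projections of any rank and components of any isotropic or anisotropic smoothness, with $d$ fixed. In the example, our posterior converges at the rate $n^{-1/3}$ if $\sum|\lambda_k|^{2/3}<\infty$, and at the rate $n^{-11/42}$ if only $\sum|\lambda_k|<\infty$. Both rates are minimax. For a single term we get the rates of \citet{tokdar11} in all four models with $k=0$ and for every $\alpha>0$. We also show that the single projection prior does lose a power of $n$ on superpositions, so the prior has to be changed.

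Several ingredients have a history. Sums of projected GPs have been used as a form of projection pursuit \citep{fs81,gsc12,dbw20}. Infinite superpositions of ridge or multi-index functions, under other norms, are studied by \citet{candes03}, \citet{kb17}, \citet{pu23} and \citet{fb24}. A phase transition for $\ell_p$ sums of univariate functions of the coordinates, with $d$ growing, was found by \citet{yz16}. From \citet{gz16} we take the idea of giving each frequency band its own random amplitude and testing with local entropy. Our approximation argument applies Maurey's sampling method \citep[see][]{barron93} twice. Section \ref{main} states the results, Section \ref{basic} proves them through three properties of the prior, and Section \ref{disc} discusses variants and limitations.

\section{Main results}
\label{main}

\subsection{Summing rescaled and projected GPs}
\label{setup}

Functions are defined on the closed unit ball $\bbU_d$ of $\rline^d$, and $\scO_d$ is the orthogonal group. Let $W$ be a zero mean stationary GP on $\rline^d$ with covariance $\expct\{W(t)W(s)\}=\int e^{i(\lambda,t-s)}d\mu(\lambda)$. We assume that $\mu$ is a symmetric probability measure on some cube $[-R_0,R_0]^d$, with a density bounded away from zero on $[-1,1]^d$. An example is the spectral measure of the square exponential GP, conditioned on a large cube. We use the version of $W$ with smooth paths.

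For $a\in\{0,1,2,\dots\}^d$ and $q\in\scO_d$ put $|a|=\max_ia_i$ and
\[
W^{a,q}(x)=W(\diag(a)\,qx),\qquad V(a)=\prod_{i:\,a_i>0}(a_i+\log|a|),
\]
with $V(0)=1$. The zero entries of $a$ discard directions and the other entries rescale. Our prior $\Pi$ is the law on $C(\bbU_d)$ of
\begin{equation}
F=\sum_{k=1}^N\tau_k\,W_k^{A_k,Q_k}.
\label{prior}
\end{equation}
Here $N-1$ is Poisson with mean one, and given $N$ the vector $\tau$ is uniform on $\{\tau_k\ge0,\ \sum_{k\le N}\tau_k\le1\}$. The $W_k$ are copies of $W$, the $Q_k$ are Haar distributed, and $P(A_k=a)\propto e^{-V(a)}$. All $W_k,A_k,Q_k$ are independent of each other and of $(N,\tau)$. Since $V(a)\ge|a|$, the law of $A_k$ is well defined and $\expct e^{V(A_k)/2}<\infty$.

For $\gamma>0$ let $r$ be the largest integer less than $\gamma$. The H\"older $\gamma$ norm of a function on $\rline$ is the sum of the supremum norms of its derivatives of order $0,\dots,r$ and the H\"older seminorm of order $\gamma-r$ of its $r$-th derivative. Fix $1\le m\le d$ and $\bal=(\alpha_1,\dots,\alpha_m)$ with $0<\alpha_1\le\dots\le\alpha_m<\infty$. For $g:\rline^m\to\rline$, let $\|g\|_\bal$ be the supremum, over $i$ and over lines parallel to the $i$-th axis, of the H\"older $\alpha_i$ norm of $g$ on the line. For $0<p\le1$ and $L>0$, let $\scF=\scF(\bal,p,L)$ be the closure in $C(\bbU_d)$ of the set of finite sums
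\begin{equation}
f(x)=\sum_kg_k\{(q_kx)_{1:m}\},\qquad q_k\in\scO_d,\quad\sum_k\|g_k\|_\bal^p\le L^p,
\label{class}
\end{equation}
where $y_{1:m}=(y_1,\dots,y_m)$. The number of terms is unrestricted, so $\scF$ contains infinite series. Its members are bounded by $L$. Put
\[
\alpha=\alpha_1,\qquad d_*=\sum_{i=1}^m\frac{\alpha}{\alpha_i},\qquad p_*=\frac{2d_*}{2\alpha+d_*},\qquad s=\alpha+(d-d_*)\Big(\frac1p-\frac12\Big),
\]
and
\begin{equation}
r_n=\max\{n^{-\alpha/(2\alpha+d_*)},\,n^{-s/(2s+d)}\}=
\begin{cases}n^{-\alpha/(2\alpha+d_*)},&p\le p_*,\\ n^{-s/(2s+d)},&p>p_*.\end{cases}
\label{rate}
\end{equation}
Throughout, $\epsilon_n=r_n$, except that $\epsilon_n=r_n(\log n)^{1/2}$ when $p=p_*=1$.

A H\"older $\alpha$-smooth function on a compact convex set extends to the whole space by Whitney's theorem. Hence the functions of \citet{tokdar11} are single terms of (\ref{class}) with $m=d_*=d_0$. They lie in $\scF$ for every $p$, and taking $p$ small gives $\epsilon_n=n^{-\alpha/(2\alpha+d_0)}$. If $\alpha<d_*/2$ then $p_*>1$, and the single term rate holds on the whole closed convex hull $p=1$. If $\alpha>d_*/2$, the rate on the convex hull is faster than $n^{-1/4}$ for every $d$.

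Each model below has a parameter $\eta$, equal to $f$ or $(f,\sigma)$, a probability measure $\nu$ on $\bbU_d$ and a semimetric $\rho$. Write $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm and $\Pi^n$ for the posterior given $n$ observations when $f\sim\Pi$. We say that the posterior \emph{converges on $\scF$ at the rate $\epsilon_n$} if, for some $M<\infty$,
\[
\sup\ \expct_{\eta_0}\Pi^n\{\eta:\rho(\eta,\eta_0)>M\epsilon_n\}\to0,
\]
where the supremum is over all $\nu$ allowed in the model and all $\eta_0$ with $f_0\in\scF$. Theorems \ref{reg}--\ref{lower} hold for every choice of $m,\bal,p,L$. The prior uses none of these.

\subsection{Mean regression with Gaussian errors}

Let $Y_i=f(X_i)+\xi_i$ with independent $N(0,\sigma^2)$ errors. The parameter $\sigma$ ranges over a compact interval in $(0,\infty)$. It is a priori independent of $f$, with a density bounded away from zero on this interval.

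For a fixed design, $\nu$ is the empirical distribution of $X_1,\dots,X_n$ and $\rho(\eta,\eta_0)=\|f-f_0\|_\nu+|\sigma-\sigma_0|$. For a random design, the $X_i$ are drawn independently from $\nu$, independently of the errors, and $\rho$ is the Hellinger distance between the laws of $(X_1,Y_1)$. We check in Section \ref{reduce} that in the latter case
\begin{equation}
\rho(\eta,\eta_0)\asymp\big\|1\wedge|f-f_0|\big\|_\nu+|\sigma-\sigma_0|.
\label{clip}
\end{equation}

\begin{theorem}
\label{reg}
In fixed and in random design regression, the posterior converges on $\scF$ at the rate $\epsilon_n$.
\end{theorem}

\subsection{Classification}

Let $(X_i,Y_i)$ be independent with $X_i\sim\nu$, $Y_i\in\{0,1\}$ and $P(Y_i=1\mid X_i)=\Phi(f(X_i))$, where $\Phi$ is the normal or the logistic distribution function. Let $\rho$ be the Hellinger distance between the laws of $(X_1,Y_1)$. It satisfies (\ref{clip}) without the term in $\sigma$.

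\begin{theorem}
\label{cla}
In classification, the posterior converges on $\scF$ at the rate $\epsilon_n$.
\end{theorem}

By (\ref{clip}), these theorems give the rate $\epsilon_n$ in $\|\cdot\|_\nu$ for functions clipped at any fixed level, which is the loss used by \citet{obl24}. Clipping can be avoided by thinning the tails of the prior.

\begin{corollary}
\label{unclip}
Replace $\Pi$ by the prior whose density with respect to $\Pi$ is proportional to $\exp[-\exp\{\exp(\|f\|_\infty)\}]$. Then Theorems \ref{reg} and \ref{cla} still hold. In both models the posterior also converges on $\scF$ in the loss $\|f-f_0\|_\nu$, at the rate $\epsilon_n\log\log n$.
\end{corollary}

\subsection{Density estimation}

Let $\nu$ be a known base measure. The observations are independent with density $e^f/\int e^fd\nu$ relative to $\nu$, and $\rho$ is the Hellinger distance.

\begin{theorem}
\label{den}
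In density estimation, the posterior converges on $\scF$ at the rate $\epsilon_n$.
\end{theorem}

\subsection{Density regression}

Let $(X_i,Y_i)$ be independent, with $X_i$ drawn from an unknown distribution on $\bbU_{d-1}$. Fix a density $g^*$ on $\rline$ with distribution function $G^*$, and let the conditional density of $Y_i$ be
\[
g(y\mid x)\propto g^*(y)\exp\big[f\{(G^*(y),x)/\sqrt2\}\big].
\]
The factor $\sqrt2$ keeps the argument in $\bbU_d$. Here $\nu$ is the law of $(U,X_1)/\sqrt2$, with $U$ uniform on $[0,1]$ and independent of $X_1$, and $\rho$ is the Hellinger distance between the laws of $(X_1,Y_1)$.

\begin{theorem}
\label{denreg}
In density regression, the posterior converges on $\scF$ at the rate $\epsilon_n$.
\end{theorem}

For an $\alpha$-smooth $f_0$ that depends on the covariate through a rank $d_0$ projection, $m=d_*=d_0+1$ and the rate is $n^{-\alpha/(2\alpha+d_0+1)}$.

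\subsection{Optimality}

\begin{theorem}
\label{lower}
Consider random design regression, classification, density estimation or density regression. Suppose $\nu$ has a bounded Lebesgue density that is bounded away from zero on some cube. There is $c>0$ such that for all large $n$ and every estimator $\hat\eta$,
\[
\sup_{\eta_0:\,f_0\in\scF}P_{\eta_0}\{\rho(\hat\eta,\eta_0)\ge cr_n\}\ge1/2.
\]
\end{theorem}

The projection prior of \citet{tokdar11} is the law of $\widetilde W(\diag(AB)\,Qx)$. There $\widetilde W$ has covariance $e^{-\|t-s\|^2}$, $B\in\{0,1\}^d$ and $Q\in\scO_d$ have positive densities, and $A^{B_1+\dots+B_d}$ has a fixed gamma law given $B\ne0$ and $Q$. This prior can lose all benefit of dimension reduction on a sum of $d$ univariate functions.

\begin{theorem}
\label{single}
Let $d\ge2$, $\alpha>0$ and $f_0(x)=\sum_{i=1}^d\sum_{j\ge1}j^{-2}2^{-j\alpha}\cos(2^jx_i)$. Consider random design regression with $\nu$ uniform on $\bbU_d$. Under the projection prior of \citet{tokdar11}, for every $\delta>0$, the posterior probability of $\{\|f-f_0\|_\nu\le n^{-\alpha/(2\alpha+d)-\delta}\}$ tends to zero in probability.
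\end{theorem}

For the same $f_0$ and the same loss, Corollary \ref{unclip} gives the rate $n^{-\alpha/(2\alpha+1)}\log\log n$.

\section{Adaptation properties of the summed process}
\label{basic}

Write $\epsilon=\epsilon_n$ and $D=n\epsilon^2$. We take $n$ large, so that $n^{c_0}\le D\le n^{1-c_0}$ for some $c_0>0$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $d,\bal,p,L$, the prior and the model. In Sections \ref{reduce}--\ref{sieve} they do not depend on $n$, $\nu$ or $\eta_0$.

We use the prior mass and testing method of \citet{ggv00}, in the following form. The first condition is that for all $f_0\in\scF$ and all $\nu$,
\begin{equation}
\Pi(\|f-f_0\|_\nu\le C\epsilon,\ \|f\|_\infty\le C)\ge e^{-CD}.
\label{c1}
\end{equation}
The other two are that for every $H>0$ there are a constant $C_H$ and families $\scS_n$ of Borel subsets of $C(\bbU_d)$, called cells, such that
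\begin{gather}
\Pi\Big(f\notin\bigcup_{S\in\scS_n}S\Big)\le e^{-HD},\qquad \#\scS_n\le e^{C_HD},\label{c2}\\
\begin{array}{c}\text{in the supremum norm, each cell has diameter at most $8$ and lies}\\ \text{within $1/n$ of a linear space of dimension at most $C_HD$.}\end{array}\label{c3}
\end{gather}
Covering the sieve by balls of radius $\epsilon$ would cost a logarithmic factor. Here it is covered only at a constant radius, and each cell is then handled by its dimension.

\subsection{From the three conditions to posterior convergence}
\label{reduce}

\begin{lemma}
\label{general}
In each model of Section \ref{main}, any prior satisfying (\ref{c1})--(\ref{c3}) has a posterior that converges on $\scF$ at the rate $\epsilon$.
\end{lemma}

\begin{proof}
Terms in $\sigma$ are to be dropped in models without $\sigma$.

\emph{Distances.} We claim that there is a constant $C_0$, and for each cell $S$ a seminorm $\|\cdot\|_S\le\|\cdot\|_\infty$, such that for $\eta=(f,\sigma)$ and $\eta'=(g,\sigma')$ with $f,g\in S$,
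\begin{equation}
\rho(\eta,\eta')\le C_0(\|f-g\|_S+|\sigma-\sigma'|),\qquad \|f-g\|_S\le C_0\{\rho(\eta,\eta_0)+\rho(\eta',\eta_0)\}.
\label{cellnorm}
\end{equation}
In regression and classification take $\|\cdot\|_S=\|\cdot\|_\nu$. For a fixed design the claim is immediate. The Hellinger affinity of $N(t,\sigma^2)$ and $N(t',\sigma'^2)$ is
\begin{equation}
\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{1/2}\exp\Big\{-\frac{(t-t')^2}{4(\sigma^2+\sigma'^2)}\Big\},
\label{aff}
\end{equation}
which gives (\ref{clip}) and the first inequality for a random design. In classification the same two facts hold because $\Phi^{1/2}$ and $(1-\Phi)^{1/2}$ are bounded and Lipschitz, and $|\Phi(t)-\Phi(t_0)|\ge c(1\wedge|t-t_0|)$ for $|t_0|\le L$. The second inequality follows from (\ref{clip}), since $|f-g|\le8$ implies $|f-g|\le8\{(1\wedge|f-f_0|)+(1\wedge|g-f_0|)\}$.

In density estimation, let $\expct_g$ and $\var_g$ refer to the density $p_g$ indexed by $g$. Suppose $f$ and $g$ are within a constant of some $f_1$ in the supremum norm. Put $v=f-g-\expct_g(f-g)$. Then $\ell=\log(p_f/p_g)=v-\log\expct_ge^v$ is bounded, and $0\le\log\expct_ge^v\le C\expct_gv^2$. As $p_g/p_{f_1}$ is bounded above and below,
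\begin{equation}
\rho^2(f,g)=\expct_g(e^{\ell/2}-1)^2\asymp\expct_g\ell^2\asymp\var_{f_1}(f-g),\qquad -\expct_g\ell\lesssim\var_{f_1}(f-g).
\label{varnorm}
\end{equation}
So (\ref{cellnorm}) holds with $\|u\|_S^2=\var_{f_1}(u)$ for any fixed $f_1\in S$. In density regression apply this argument conditionally on the covariate and integrate, so that $\var_{f_1}$ becomes the mean conditional variance.

\emph{The denominator.} Let $f$ be in the set in (\ref{c1}) and $|\sigma-\sigma_0|\le\epsilon$. Under $\eta_0$, the log likelihood ratio of the sample has mean and variance $O(D)$. This follows from (\ref{varnorm}) with $f_1=0$ in the density models. In the other models it follows from the smoothness of the normal and Bernoulli families on compact parameter sets. By Jensen's and Chebyshev's inequalities, with probability at least $1-C/D$ the likelihood ratio integrated over the prior is at least $c\epsilon e^{-CD}\ge e^{-C'D}$.

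\emph{Local tests.} Split the range of $\sigma$ into $O(n)$ intervals of length at most $1/n$. There are constants $c,\zeta>0$ with the following property. If $\rho(\eta_1,\eta_0)\ge r$, some test has both error probabilities at most $Ce^{-cnr^2}$ for $\eta_0$ against all $\eta$ with $\rho(\eta,\eta_1)\le\zeta r$ and $|\sigma-\sigma_1|\le1/n$. For the Hellinger distance this is the theorem of Le Cam and Birg\'e \citep[Appendix D]{gv17}. For a fixed design use the likelihood ratio test of $\eta_0$ against $\eta_1$, whose two errors are at most $e^{-c'nr^2}$ by (\ref{aff}). The sample densities satisfy
\[
\int\frac{p_\eta^2}{p_{\eta_1}}=\Big\{\frac{\sigma_1^2}{\sigma(2\sigma_1^2-\sigma^2)^{1/2}}\Big\}^n\exp\Big\{\frac{n\|f-f_1\|_\nu^2}{2\sigma_1^2-\sigma^2}\Big\}\le Ce^{Cn\zeta^2r^2},
\]
so the Cauchy--Schwarz inequality bounds the error at $\eta$ when $\zeta$ is small.

\emph{Combining the tests.} Fix a cell $S$, an interval for $\sigma$, and $r=2^jM\epsilon$ with $j\ge0$. Let $T$ be the set of corresponding $\eta$ with $r<\rho(\eta,\eta_0)\le2r$. By (\ref{cellnorm}), $T$ has $\|\cdot\|_S$-diameter at most $4C_0r$. Take a maximal subset of $T$ that is $\zeta r/(2C_0)$-separated in $\|\cdot\|_S$. Moving its points into the linear space of (\ref{c3}) changes distances by at most $2/n=o(r)$. A volume comparison then shows that it has at most $C^{C_HD}$ points. By (\ref{cellnorm}), the $\rho$-balls of radius $\zeta r$ around them cover $T$.

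The maximum of all the associated tests has type I error at most $\sum_{j\ge0}Cn(eC)^{C_HD}e^{-c4^jM^2D}$. Its type II error is at most $Ce^{-cM^2D}$ at every $\eta$ with $f$ in a cell and $\rho(\eta,\eta_0)>M\epsilon$. Therefore
\[
\expct_{\eta_0}\Pi^n(\rho>M\epsilon)\le\frac CD+\sum_{j\ge0}Cn(eC)^{C_HD}e^{-c4^jM^2D}+e^{C'D}\big(e^{-HD}+Ce^{-cM^2D}\big).
\]
Choose $H>C'$ and then $M$ large.
\end{proof}

\subsection{Prior concentration near a sum of atoms}
\label{mass}

We use the following consequence of the Cameron--Martin formula. If $Z$ is a zero mean GP with reproducing kernel Hilbert space (RKHS) $\bbH$, $h\in\bbH$, and $E$ is a symmetric Borel set, then
\begin{equation}
P(Z\in h+E)\ge e^{-\|h\|_\bbH^2/2}P(Z\in E).
\label{cm}
\end{equation}
Let $a\ne0$ and $I=\{i:a_i>0\}$. An \emph{$(a,q)$-atom of size $b$} is a function $h(x)=u\{(qx)_I\}$, where $u\in L_2(\rline^I)$ is real and continuous, $\|u\|_2\le b$, and the Fourier transform of $u$ vanishes outside $\prod_{i\in I}[-a_i,a_i]$.

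\begin{lemma}
\label{one}
(i) For all $a,q$ and $0<\delta\le1$, $P(\|W^{a,q}\|_\infty\le\delta)\ge\exp\{-CV(a)\log^{d+1}(e/\delta)\}$.

(ii) An $(a,q)$-atom of size $b$ lies in the RKHS of $W^{a,q}$, with squared norm at most $CV(a)b^2$. Its profile $u$ has Lipschitz constant at most $CV(a)^{3/2}b$.
\end{lemma}

\begin{proof}
(i) Lemma 4.6 of \citet{vz09} applies to any spectral measure with an exponential moment. At unit scale it gives $P(\sup_{[0,1]^d}|W|\le\delta)\ge\exp\{-C\log^{d+1}(e/\delta)\}$. The set $\diag(a)q\bbU_d$ is covered by at most $2^dV(a)$ unit cubes. By the Gaussian correlation inequality \citep{royen14}, the probability of an intersection of symmetric convex events is at least the product of their probabilities. Now use stationarity.

(ii) Write $u(y)=v(\diag(a_I)y)$. Then $\hat v$ is supported in $[-1,1]^I$ and $\|v\|_2^2\le V(a)b^2$. The marginal $\mu_I$ of $\mu$ has a density bounded below on $[-1,1]^I$. Hence $v(t)=\int e^{i(\lambda,t)}\psi(\lambda)d\mu_I(\lambda)$ with $\|\psi\|_{L_2(\mu_I)}\le C\|v\|_2$. The RKHS norm is at most $\|\psi\|_{L_2(\mu_I)}$ \citep[Lemma 4.1]{vz09}. Finally, $\|\nabla u\|_\infty\le C\int\|\lambda\||\hat u(\lambda)|d\lambda\le C|a|V(a)^{1/2}b$.
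\end{proof}

The bound in (i) depends on the accuracy only through its ratio to the amplitude of the process. We exploit this by matching each amplitude $\tau_k$ to the size of an atom.

\begin{theorem}
\label{conc}
For $k=1,\dots,N_0$ let $h_k$ be an $(a_k,q_k)$-atom of size $b_k\ge(V_k/n)^{1/2}$, where $V_k=V(a_k)$. Put $h=\sum_kh_k$. Suppose that for some $B\ge1$,
\begin{equation}
\begin{gathered}
\|f_0-h\|_\nu\le B\epsilon,\qquad\|h\|_\infty\le B,\qquad\sum_kb_k\le B,\\
N_0\log n+\sum_kV_k\log^{d+1}\{eb_k(n/V_k)^{1/2}\}\le BD.
\end{gathered}
\label{budget}
\end{equation}
Then (\ref{c1}) holds at $f_0$ and $\nu$, with a constant that depends only on $B$, $d$ and $\mu$.
\end{theorem}

\begin{proof}
Consider the event that $N=N_0$ and, for every $k\le N_0$,
\[
A_k=a_k,\qquad\|Q_k-q_k\|\le n^{-2},\qquad b_k/(2B)\le\tau_k\le b_k/B.
\]
A ball of radius $\delta\le1$ in $\scO_d$ has Haar measure at least $c\delta^{d^2}$, and $\tau$ has density $N_0!$ on its simplex. So the event has probability at least $e^{-1}\prod_k(ce^{-V_k}n^{-2d^2-1/2})\ge e^{-CD}$. Condition on values of $(N,A,Q,\tau)$ in this event. Then $F$ is Gaussian.

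Let $\tilde h_k$ be $h_k$ with $q_k$ replaced by $Q_k$, and $\tilde h=\sum_k\tilde h_k$. By Lemma \ref{one}(ii) and $V_k\le Bn$,
\[
\|\tilde h-h\|_\infty\le Cn^{-2}\sum_kV_k^{3/2}b_k\le Cn^{-1/2}\le C\epsilon.
\]
The squared norm of $\tilde h$ in the RKHS of $F$ is at most $C\sum_kV_kb_k^2/\tau_k^2\le CD$.

Put $\delta_k=(V_k/n)^{1/2}/b_k\le1$. By Lemma \ref{one}(i) and (\ref{budget}), with probability at least $e^{-CD}$ we have $\|W_k^{A_k,Q_k}\|_\infty\le\delta_k$ for all $k$. Given this further event, $\|F\|_\infty\le1$, and the summands of $F$ remain independent with mean zero. The conditional mean of $\|F\|_\nu^2$ is therefore at most $\sum_k\tau_k^2\delta_k^2\le\sum_kV_k/n\le B\epsilon^2$. By Markov's inequality the symmetric set $E=\{\|f\|_\infty\le1,\ \|f\|_\nu^2\le2B\epsilon^2\}$ has $P(F\in E)\ge e^{-CD}/2$. Apply (\ref{cm}) with $\tilde h$.
\end{proof}

\subsection{Superpositions as sums of atoms}
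\label{approx}

We call the sum over $k$ in the second line of (\ref{budget}) the \emph{cost} of the atoms.

\begin{theorem}
\label{decomp}
There is a constant $B$ such that, for all large $n$, every $f_0\in\scF$ and every $\nu$ admit atoms satisfying the hypotheses of Theorem \ref{conc}. Hence (\ref{c1}) holds.
\end{theorem}

\begin{proof}
We first sample the terms of (\ref{class}) and represent the sampling error by atoms of full dimension. We then split the retained terms into frequency bands and sample the bands. At the price of an error $\epsilon$ we may assume that $f_0$ is a finite sum (\ref{class}). Put $\lambda_k=\|g_k\|_\bal>0$, so that $\sum\lambda_k^p\le L^p$ and $\sum\lambda_k\le L$.

\emph{Step 1: smoothing.} Let $\kappa$ be a real, even Schwartz function on $\rline$ whose Fourier transform is one on $[-1/2,1/2]$ and zero outside $[-1,1]$. For $t\in(0,\infty)^l$ let $\Lambda_t$ be convolution with $\prod_it_i\kappa(t_iy_i)$. These operators are uniformly bounded on $L_2$ and $L_\infty$. If $g$ is supported in $[-2,2]^l$ and has H\"older $\gamma_i$ norm at most $\lambda$ along the $i$-th axis for each $i$, then
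\begin{equation}
\|g-\Lambda_tg\|_r\le C\lambda\sum_it_i^{-\gamma_i},\qquad r\in\{2,\infty\}.
\label{jackson}
\end{equation}
Indeed, by telescoping it is enough to smooth in one coordinate $i$. The Taylor remainder of $g$ for a shift $z$ in that coordinate is at most $\lambda|z|^{\gamma_i}$ and is supported on a set of bounded measure. Since $\kappa$ has integral one and all higher moments zero, Minkowski's inequality gives (\ref{jackson}).

Let $\chi$ be a smooth radial function, on $\rline^d$ or $\rline^m$ as needed, equal to one on the unit ball and zero outside the ball of radius two. Put $G_k(x)=\chi(x)g_k\{(q_kx)_{1:m}\}$ and $T_j=\Lambda_{(2^j,\dots,2^j)}$ on $\rline^d$. Apply (\ref{jackson}) to $G_k$ in the coordinates $q_kx$, with all $\gamma_i=\alpha$ and all $t_i=2^{j-1}/\sqrt d$. The approximant has spectrum in the ball of radius $2^{j-1}$, so $T_j$ leaves it unchanged. It follows that
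\begin{equation}
\|G_k-T_jG_k\|_r\le C\lambda_k2^{-j\alpha},\qquad r\in\{2,\infty\},\ j\ge0.
\label{iso}
\end{equation}

\emph{Step 2: sampling the terms.} Put $K=D^{1/d}$ and define $\theta$ by $\theta^{1-p/2}=\epsilon K^\alpha$. The inequality $\epsilon\ge n^{-s/(2s+d)}$ is equivalent to $\epsilon\ge K^{-s}$. Hence
\begin{equation}
\theta^{-p}\le K^{d-d_*},\quad\text{with equality if }p>p_*.
\label{theta}
\end{equation}
Let $\pi_k=1\wedge(\lambda_k/\theta)$. Independently over $k$, let $w_k$ equal $1/\pi_k$ with probability $\pi_k$ and zero otherwise. Then $\lambda_k'=w_k\lambda_k$ is zero or $\lambda_k\vee\theta$, and
\[
\expct\sum_k\lambda_k'\le L,\qquad\expct\sum_k(\lambda_k')^p\le L^p,\qquad\sum_k\lambda_k^2\var(w_k)\le\sum_{\lambda_k<\theta}\lambda_k\theta\le L^p\theta^{2-p}=L^p\epsilon^2K^{2\alpha}.
\]
Put $R=\sum_k(1-w_k)G_k$, so that on $\bbU_d$,
\begin{equation}
f_0(x)=R(x)+\sum_kw_kg_k\{(q_kx)_{1:m}\}.
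\label{split}
\end{equation}
Let $J=\lceil\log_2K\rceil$, $u_0=T_0R$, and $u_j=(T_j-T_{j-1})R$ for $1\le j\le J$. The variables $1-w_k$ are independent with mean zero, so (\ref{iso}) gives
\[
\expct\|u_j\|_2^2\le C\epsilon^24^{\alpha(J-j)},\qquad\expct\|R-T_JR\|_\nu^2\le C\epsilon^2.
\]
By Markov's inequality we can fix values of the $w_k$ for which
\begin{equation}
\sum_k\{\lambda_k'+(\lambda_k')^p\}\le C,\qquad\|R-T_JR\|_\nu\le C\epsilon,\qquad\sum_{j\le J}4^{-(\alpha+1)(J-j)}\|u_j\|_2^2\le C\epsilon^2.
\label{fixed}
\end{equation}
Then $\sum_k|1-w_k|\lambda_k\le C$, so also $\|u_j\|_2\le C2^{-j\alpha}$ and $\|T_JR\|_\infty\le C$.

Now $T_JR=\sum_{j\le J}u_j$, and $u_j$ is an atom with $q=I_d$, $a=(2^j,\dots,2^j)$ and $V(a)\asymp2^{jd}$. Give it the size $b=\|u_j\|_2\vee\{V(a)/n\}^{1/2}$. These sizes have a bounded sum. By (\ref{fixed}) and $n\epsilon^2=K^d$, we have $b\{n/V(a)\}^{1/2}\le C2^{(\alpha+1+d/2)(J-j)}$. So these $O(\log n)$ atoms cost at most $C\sum_{j\le J}2^{jd}(1+J-j)^{d+1}\le CD$.

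\emph{Step 3: sampling the bands.} It remains to treat the sum in (\ref{split}). From now on $k$ ranges over the indices with $w_k>0$. These have $\lambda_k'\ge\theta$, so by (\ref{theta}), (\ref{fixed}) and $d_*\ge1$ there are at most $C\theta^{-p}\le CD/K$ of them.

Let $a^{(j)}$ have entries $\lceil2^{j\alpha/\alpha_i}\rceil$ for $i\le m$ and zero for $i>m$. Then $v_j:=V(a^{(j)})\asymp2^{jd_*}$. Let $\Lambda^{(j)}$ be the smoothing operator on $\rline^m$ with $t=a^{(j)}_{1:m}$, let $\Lambda^{(-1)}=0$, and put
\[
h_{kj}(x)=w_k\big[(\Lambda^{(j)}-\Lambda^{(j-1)})(\chi g_k)\big]\{(q_kx)_{1:m}\},\qquad0\le j\le J'=\lceil\alpha^{-1}\log_2(1/\epsilon)\rceil.
\]
By (\ref{jackson}), $h_{kj}$ is an $(a^{(j)},q_k)$-atom of size $b_{kj}=C\lambda_k'2^{-j\alpha}$, and $\|h_{kj}\|_\infty\le b_{kj}$. Also $\sum_{k,j}h_{kj}$ is uniformly within $C\epsilon$ of the sum in (\ref{split}). The number of pairs $(k,j)$ is $O(DK^{-1}\log n)=o(D/\log n)$.

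Put $t_{kj}=b_{kj}(n/v_j)^{1/2}$. Keep each $h_{kj}$ independently with probability $1\wedge t_{kj}$, and divide it by this probability. A kept atom has size $b_{kj}\vee(v_j/n)^{1/2}$, which also bounds its supremum norm. The expected sum of the sizes is $\sum b_{kj}\le C$. The expected cost is
\[
\Gamma=\sum_{k,j}v_j\,\omega(t_{kj}),\qquad\omega(t)=\begin{cases}t,&t\le1,\\ \log^{d+1}(et),&t>1.\end{cases}
\]
The expected squared $\|\cdot\|_\nu$ error caused by sampling is at most
\[
\sum_{t_{kj}<1}b_{kj}^2/t_{kj}=n^{-1}\sum_{t_{kj}<1}v_jt_{kj}\le\Gamma/n.
\]
If $\Gamma\le CD$, Markov's inequality yields a selection which, together with the atoms of Step 2, satisfies (\ref{budget}).

\emph{Step 4: the bound on $\Gamma$.} Put $z_k=(\lambda_k'\sqrt n)^{p_*}$. Since $1/p_*=\alpha/d_*+1/2$, we have $t_{kj}\asymp(z_k/v_j)^{1/p_*}$. The $v_j$ grow geometrically, so the terms with $v_j\le z_k$ sum to $O(z_k)$. Thus
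\begin{equation}
\sum_jv_j\,\omega(t_{kj})\lesssim z_k+\lambda_k'\sqrt n\sum_{j\le J':\,v_j>z_k}v_j^{1-1/p_*}.
\label{perk}
\end{equation}
We use (\ref{fixed}), and in particular $\lambda_k'\le C$, in each of three cases.

If $p_*<1$, the right side of (\ref{perk}) is $O(z_k)$, so $\Gamma\lesssim n^{p_*/2}\sum_k(\lambda_k')^{p_*}$. For $p\le p_*$ this is $O(n^{p_*/2})=O(D)$. For $p>p_*$, equality in (\ref{theta}) gives $n\theta^2=n\epsilon^2K^{2\alpha}\theta^p=K^{2\alpha+d_*}$. Since $\lambda_k'\ge\theta$,
\[
\Gamma\lesssim(n\theta^2)^{p_*/2}\,\theta^{-p}\sum_k(\lambda_k')^p\lesssim K^{d_*}K^{d-d_*}=D.
\]

If $p_*>1$, then $D=n^{p_*/2}\asymp v_{J'}$. Both terms in (\ref{perk}) are $O(\lambda_k'D)$, so $\Gamma\lesssim D$.

If $p_*=1$, then $v_{J'}\lesssim\epsilon^{-2}\le\sqrt n$. The right side of (\ref{perk}) is at most a constant times $\lambda_k'\sqrt n\min\{\log n,\,1+\log_+(1/\lambda_k')\}$. For $p<1$ this is $O\{(\lambda_k')^p\sqrt n\}$, so $\Gamma\lesssim\sqrt n=D$. For $p=1$ we get $\Gamma\lesssim\sqrt n\log n=D$.
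\end{proof}

\subsection{Construction of the cells}
\label{sieve}

\begin{theorem}
\label{cells}
The prior $\Pi$ satisfies (\ref{c2}) and (\ref{c3}).
\end{theorem}

\begin{proof}
Constants may now depend on $H$.

\emph{Rounding.} Let $N_n=\lceil C_1D/\log n\rceil$. We have $P(N>N_n)\le1/N_n!$ and
\[
P\Big\{\sum_{k\le N_n}V(A_k)>C_2D\Big\}\le\{\expct e^{V(A_1)/2}\}^{N_n}e^{-C_2D/2}.
\]
Since $D\ge n^{c_0}$, both bounds are below $e^{-(H+1)D}$ when $C_1$ and $C_2$ are large. We discard these events. Then $\sum_{k\le N}V(A_k)\le C_2D\le n$, and so $N\le n$ and $|A_k|\le n$.

Round each $Q_k$ to a point $\bar Q_k$ of a fixed minimal $n^{-4}$-net of $\scO_d$, and round $\tau_k$ down to a multiple $\bar\tau_k$ of $n^{-4}$. The label $\vartheta=(N,A,\bar Q,\bar\tau)$ takes at most $n^{CN_n}\le e^{CD}$ values. Given $\vartheta$, the process $\bar F=\sum_k\bar\tau_kW_k^{A_k,\bar Q_k}$ is Gaussian with mean zero. By Gaussian concentration on unit cubes and a union bound, $|W_k|+\|\nabla W_k\|\le n$ on $[-n,n]^d$ for all $k\le n$, except with probability $e^{-cn^2}$. When this bound holds, $\|F-\bar F\|_\infty\le2n^{-2}$.

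\emph{A linear space for each label.} Fix $a\ne0$ with $V(a)\le n$, and let $I=\{i:a_i>0\}$ and $m_i=\lceil e^2R_0a_i+4\log n\rceil$. For $y\in[-1,1]^I$, let $Z(y)$ be $W(\diag(a)y)$ minus its Taylor polynomial at zero of degree at most $m_i$ in each $y_i$. The spectral isometry maps $Z(y)$ to the following function of $\lambda$ in $L_2(\mu)$:
\[
\prod_{j\in I}e^{i\lambda_ja_jy_j}-\prod_{j\in I}E_{m_j}(\lambda_ja_jy_j),\qquad\text{where }E_r(z)=\sum_{l=0}^r\frac{(iz)^l}{l!}.
\]
For $|z|\le R_0a_j$, both $e^{iz}-E_{m_j}(z)$ and its derivative have modulus at most $(e|z|/m_j)^{m_j}\le n^{-4}$. Hence for $\beta\in\{0,1\}^I$, the standard deviation of $\partial^\beta Z(y)$ is at most $CV(a)n^{-4}\le Cn^{-3}$. The fundamental theorem of calculus, used in each coordinate, gives $\sup|Z|\le\sum_\beta\int|\partial^\beta Z|$. So $\expct\sup|Z|\le Cn^{-3}$, and Gaussian concentration gives $P(\sup|Z|>n^{-2})\le e^{-cn^2}$.

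Thus, except with probability $ne^{-cn^2}$, $\bar F$ is within $n^{-2}$ of a sum of polynomials in the variables $\bar Q_kx$ with the above degrees. If $|A_k|>D^{1/d}$, then $\log n\lesssim\log|A_k|$, and the $k$-th polynomial lies in a space of dimension $\prod_{i\in I}(m_i+1)\le CV(A_k)$. All remaining terms, including constants from $A_k=0$, lie in the single space of polynomials in $x$ of degree at most $CD^{1/d}$, whose dimension is $O(D)$. The sum $\mathcal L_\vartheta$ of these spaces depends only on $\vartheta$ and has dimension $O(D)$. Outside the exceptional events, $F$ is within $3n^{-2}\le1/n$ of $\mathcal L_\vartheta$.

\emph{A cover of constant radius.} This step is the argument of \citet{vz08}, used at radius one. Fix $\vartheta$. Let $\bbH_1$ and $\bbB_1$ be the unit balls of the RKHS of $\bar F$ and of $C(\bbU_d)$. By Lemma \ref{one}(i) and $\sum\bar\tau_k\le1$, we have $P(\bar F\in\bbB_1\mid\vartheta)\ge e^{-C_3D}$. Put $t=(2C_3D)^{1/2}+\{2(H+1)D\}^{1/2}$. The isoperimetric inequality of \citet{borell75} gives
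\[
P(\bar F\notin t\bbH_1+\bbB_1\mid\vartheta)\le e^{-(H+1)D}.
\]
Points of $t\bbH_1$ at mutual supremum distance greater than two are the centers of disjoint unit balls. By (\ref{cm}) each such ball has probability at least $e^{-t^2/2-C_3D}$. So $e^{CD}$ balls of radius two cover $t\bbH_1$. Outside the exceptional events, $F$ lies in one of the concentric balls of radius four.

Take as cells the intersections of these balls with the closed $1/n$-neighborhood of $\mathcal L_\vartheta$, for all $\vartheta$. The exceptional events have total probability at most $3e^{-(H+1)D}+(n+1)e^{-cn^2}\le e^{-HD}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{reg}--\ref{denreg} and Corollary \ref{unclip}]
The theorems follow from Lemma \ref{general} and Theorems \ref{decomp} and \ref{cells}. The density in the corollary is bounded above, and is bounded below on the set in (\ref{c1}). So (\ref{c1})--(\ref{c3}) hold for the new prior. This prior gives mass $O(e^{-n})$ to $\{\|f\|_\infty>\log\log n\}$. As $D=o(n)$, the bound on the denominator in Lemma \ref{general} shows that the expected posterior mass of this set tends to zero uniformly. Off this set, $|f-f_0|\le C(\log\log n)(1\wedge|f-f_0|)$, and (\ref{clip}) applies.
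\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
We fix $\sigma_0$ and build many terms of (\ref{class}) with separated spectra.

\emph{One term.} Let $K$ be a large integer. Put $M_i=\lceil K^{\alpha/\alpha_i}\rceil$ for $i\le m$, $M_i=1$ for $i>m$, and $V=\prod_iM_i\asymp K^{d_*}$. The Fej\'er kernel $\phi_M(y)=M^{-1}\sum_{|l|<M}(1-|l|/M)e^{ily}$ is nonnegative, and its $M$ translates by multiples of $2\pi/M$ sum to one. For $\omega\in\rline^V$, indexed by $z\in\prod_i\{0,\dots,M_i-1\}$, put
\[
P_\omega(y)=\cos(3Ky_1)\sum_z\omega_z\prod_{i=1}^d\phi_{M_i}(y_i-2\pi z_i/M_i).
\]
Then $|P_\omega|\le\max_z|\omega_z|$. Its frequencies $l\in\mathbb Z^d$ satisfy $2K<|l_1|<4K$ and $|l_i|<M_i$ for $i\ge2$. The weights $(1-|l|/M)^2$, $|l|<M$, sum to a number in $[1/2,1]$ over each residue class modulo $M$. By the discrete Parseval identity, the squared moduli of the coefficients of $P_\omega$ therefore have a sum of order $\|\omega\|^2/V$.

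\emph{Many terms.} For $v=(v_2,\dots,v_d)$ with $v_i\in(M_i/K)\mathbb Z\cap[0,1]$, define the shear $E_vx=(x_1+\sum_{i\ge2}v_ix_i,x_2,\dots,x_d)$. There are $\bar N\asymp K^{d-d_*}$ such $v$. For a constant $\Delta\ge1$, the frequencies of $x\mapsto P_\omega(\Delta E_vx)$ are
\[
\Delta(l_1,\ l_2+v_2l_1,\ \dots,\ l_d+v_dl_1).
\]
They are $\Delta$-separated as $(l,v)$ varies. This is clear if $l_1$ changes or $v$ does not. If $l_1$ is fixed and $v_i$ changes, then $v_il_1$ moves by more than $2M_i$, while $l_i$ moves by at most $2M_i-2$.

Write $E_v=Tq$ with $T$ lower triangular and $q\in\scO_d$, so that $\|T\|\le C$. The $M_i$ are nonincreasing and $l_i=0$ for $i>m$. Hence $t\mapsto P_\omega(\Delta Tt)$ depends only on $t_{1:m}$, and its frequencies in $t_i$ are $O(M_i)$. By Bernstein's inequality its $\|\cdot\|_\bal$ norm is $O(K^\alpha)$ when $\max|\omega_z|\le1$. So for a small constant $c_1$ and any set $\mathcal V$ of $N_0$ shears, the functions
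\[
f_\omega(x)=c_1K^{-\alpha}N_0^{-1/p}\sum_{v\in\mathcal V}P_{\omega_v}(\Delta E_vx),\qquad\omega=(\omega_v)\in\{0,1\}^{N_0V},
\]
belong to $\scF$.

\emph{Distances.} Write $u=f_\omega-f_{\omega'}=\sum_\xi c_\xi e^{i(\xi,x)}$. Then
\[
\Sigma:=\sum_\xi|c_\xi|^2\asymp c_1^2\delta^2\,\frac{\|\omega-\omega'\|^2}{N_0V},\qquad\delta^2=K^{-2\alpha}N_0^{1-2/p}.
\]
Choose smooth, compactly supported probability densities $w(x)=\prod_iw_i(x_i)$ and $w^+$ with $cw\le d\nu/dx\le Cw^+$. Their Fourier transforms decay rapidly. So we can fix $\Delta$ such that $\sum_{\xi'\ne\xi}|\hat w(\xi-\xi')|\le1/2$ on every $\Delta$-separated set, and likewise for $w^+$. Expanding the square shows that $\int u^2w$ and $\int u^2w^+$ lie in $[\Sigma/2,3\Sigma/2]$. Thus $\|u\|_\nu^2\asymp\Sigma$.

There are $O(K^d)$ frequencies, all with $|\xi_1|>2K$. The rapid decay of $\hat w_1$ gives $\sup|\int uw_1dx_1|=o(\Sigma^{1/2})$ as $K\to\infty$. Hence $\|u-u'\|_\nu^2\ge c\Sigma$ for every function $u'$ of $(x_2,\dots,x_d)$ alone. Now use (\ref{clip}), or (\ref{varnorm}) with $f_1=0$. In all four models $\rho^2(f_\omega,f_{\omega'})\asymp\Sigma$, and the Kullback--Leibler divergence for one observation is $O(\Sigma)$.

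\emph{Conclusion.} By the Varshamov--Gilbert bound there are at least $2^{N_0V/8}$ vectors $\omega$ at mutual Hamming distance at least $N_0V/8$. If $n\delta^2\lesssim N_0V$ and $c_1$ is small, Fano's inequality \citep[Chapter 2]{tsybakov09} gives the asserted bound with $\delta$ in place of $r_n$. The choice $N_0=1$, $K=\lceil n^{1/(2\alpha+d_*)}\rceil$ is admissible and gives $\delta\asymp n^{-\alpha/(2\alpha+d_*)}$. The choice $N_0=\bar N$ has $\delta\asymp K^{-s}$ and $N_0V\asymp K^d$. It is admissible with $K=\lceil n^{1/(2s+d)}\rceil$ and gives $\delta\asymp n^{-s/(2s+d)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
We compare prior masses, as in \citet{castillo08}. Put $\gamma=1/(2\alpha+d)$, and let $\mathcal N$ be the set in the statement. Given $B=(1,\dots,1)$, the prior is the isotropic rescaled GP, whatever the value of $Q$. The function $f_0$ is H\"older $\alpha$-smooth. So by Theorem 3.1 of \citet{vz09}, a supremum norm ball around $f_0$ of radius $\tilde\epsilon=n^{-\alpha\gamma}(\log n)^C$ has prior mass at least $ce^{-n\tilde\epsilon^2}$. As in Lemma \ref{general}, the denominator of the posterior exceeds $\exp\{-n^{d\gamma}(\log n)^{C'}\}$ with probability tending to one. It is therefore enough to show that $\mathcal N$ has prior mass at most $\exp(-n^{d\gamma+c})$ for some $c>0$.

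Let $\delta'=\delta/(3\alpha)$ and choose $j$ with $2^j\asymp n^{\gamma+2\delta'}$. Let $w$ be a smooth probability density supported in $\bbU_d$, let $e_i$ be the $i$-th coordinate vector, and put $\Psi_i(f)=\int f(x)\cos(2^jx_i)w(x)dx$. All frequencies of $f_0$ other than $\pm2^je_i$ are at distance at least $2^{j-1}$ from these two points. The rapid decay of $\hat w$ gives $\Psi_i(f_0)\sim j^{-2}2^{-j\alpha}/2$, which is of larger order than $n^{-\alpha\gamma-\delta}$. Hence for large $n$, every $f\in\mathcal N$ has $|\Psi_i(f)|\ge n^{-\alpha\gamma-\delta}$ for all $i$.

Condition on $(A,B,Q)$. If $B$ has a zero entry, the spectral measure of the process lies in a hyperplane through the origin. For some $i$ this hyperplane is at distance at least $2^j/\sqrt d$ from $\pm2^je_i$. If $B=(1,\dots,1)$ and $A\le n^{\gamma+\delta'}$, the spectral measure $N(0,2A^2I_d)$ puts mass at most $C\exp(-cn^{2\delta'})$ outside the ball of radius $2^{j-1}$. In both cases some $\Psi_i(f)$ is a centered normal variable whose variance is, uniformly, smaller than any power of $1/n$. So $\mathcal N$ has conditional probability at most $e^{-n}$. The remaining case has prior probability at most $\exp\{-cn^{d(\gamma+\delta')}\}$ by the gamma tail. Since $d\gamma<1$, the proof is complete.
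\end{proof}

\section{Discussion}
\label{disc}

The terms of $f_0$ need not share a rank or a smoothness. If $f_0$ is a sum of finitely many functions from different classes $\scF(\bal,p,L)$, pooling their atoms verifies (\ref{budget}) at the slowest of their rates, and the posterior converges at that rate. Variable selection is the case where all $q_k$ in (\ref{class}) are permutation matrices. Every atom in Theorem \ref{decomp} is then aligned with the axes, so Theorems \ref{reg}--\ref{denreg} hold for such functions also under the simpler prior with all $Q_k=I_d$. For a single anisotropic term the rate is $n^{-1/(2+\sum_i1/\alpha_i)}$. This is the adaptation to unknown axes anticipated in the discussion of \citet{tokdar11}, obtained here for the summed process.

The two changes to the prior have separate roles. Summation lets different directions and different frequency bands have their own amplitudes. It accounts for the prior mass bound, whose proof also applies to the square exponential GP. Truncation of the spectrum is used only in Theorem \ref{cells}, to keep the dimension of the cells of order $n\epsilon_n^2$. We do not know whether it can be dispensed with.

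Two further questions remain. When $p=1$ and $\alpha=d_*/2$, our upper bound $n^{-1/4}(\log n)^{1/2}$ and lower bound $n^{-1/4}$ do not meet. Also, our constants depend on $d$, so the results say nothing about the growing dimension regime of \citet{obl24}.

\begin{thebibliography}{99}

\bibitem[Barron(1993)]{barron93}
Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. {\it IEEE Trans. Inform. Theory} 39, 930--945.

\bibitem[Bhattacharya et~al.(2014)]{bpd14}
Bhattacharya, A., D. Pati and D. Dunson (2014). Anisotropic function estimation using multi-bandwidth Gaussian processes. {\it Ann. Statist.} 42, 352--381.

\bibitem[Borell(1975)]{borell75}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. {\it Invent. Math.} 30, 207--216.

\bibitem[Cand\`es(2003)]{candes03}
Cand\`es, E. J. (2003). Ridgelets: estimating with ridge functions. {\it Ann. Statist.} 31, 1561--1599.

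\bibitem[Castillo(2008)]{castillo08}
Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. {\it Electron. J. Stat.} 2, 1281--1299.

\bibitem[Castillo et~al.(2014)]{ckp14}
Castillo, I., G. Kerkyacharian and D. Picard (2014). Thomas Bayes' walk on manifolds. {\it Probab. Theory Related Fields} 158, 665--710.

\bibitem[Castillo and Randrianarisoa(2024)]{cr24}
Castillo, I. and T. Randrianarisoa (2024). Deep horseshoe Gaussian processes. arXiv:2403.01737.

\bibitem[Delbridge et~al.(2020)]{dbw20}
Delbridge, I. A., D. S. Bindel and A. G. Wilson (2020). Randomly projected additive Gaussian processes for regression. arXiv:1912.12834.

\bibitem[Follain and Bach(2024)]{fb24}
Follain, B. and F. Bach (2024). Enhanced feature learning via regularisation: integrating neural networks and kernel methods. arXiv:2407.17280.

\bibitem[Friedman and Stuetzle(1981)]{fs81}
Friedman, J. H. and W. Stuetzle (1981). Projection pursuit regression. {\it J. Amer. Statist. Assoc.} 76, 817--823.

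\bibitem[Gao and Zhou(2016)]{gz16}
Gao, C. and H. H. Zhou (2016). Rate exact Bayesian adaptation with modified block priors. {\it Ann. Statist.} 44, 318--345.

\bibitem[Ghosal et~al.(2000)]{ggv00}
Ghosal, S., J. K. Ghosh and A. W. van der Vaart (2000). Convergence rates of posterior distributions. {\it Ann. Statist.} 28, 500--531.

\bibitem[Ghosal and van der Vaart(2017)]{gv17}
Ghosal, S. and A. W. van der Vaart (2017). {\it Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

\bibitem[Gilboa et~al.(2012)]{gsc12}
Gilboa, E., Y. Saat\c{c}i and J. P. Cunningham (2012). Scaling multidimensional inference for structured Gaussian processes. arXiv:1209.4120.

\bibitem[Jiang and Tokdar(2021)]{jt21}
Jiang, S. and S. T. Tokdar (2021). Variable selection consistency of Gaussian process regression. {\it Ann. Statist.} 49, 2491--2505.

\bibitem[Klusowski and Barron(2017)]{kb17}
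Klusowski, J. M. and A. R. Barron (2017). Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828.

\bibitem[Odin et~al.(2024)]{obl24}
Odin, E., F. Bachoc and A. Lagnoux (2024). Contraction rates and projection subspace estimation with Gaussian process priors in high dimension. arXiv:2403.03540.

\bibitem[Parhi and Unser(2023)]{pu23}
Parhi, R. and M. Unser (2023). Function-space optimality of neural architectures with multivariate nonlinearities. arXiv:2310.03696.

\bibitem[Rasmussen and Williams(2006)]{rw06}
Rasmussen, C. E. and C. K. I. Williams (2006). {\it Gaussian Processes for Machine Learning}. MIT Press.

\bibitem[Royen(2014)]{royen14}
Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. {\it Far East J. Theor. Stat.} 48, 139--145.

\bibitem[Tokdar(2011)]{tokdar11}
Tokdar, S. T. (2011). Dimension adaptability of Gaussian process models with variable selection and projection. arXiv:1112.0716.

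\bibitem[Tsybakov(2009)]{tsybakov09}
Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

\bibitem[van der Vaart and van Zanten(2008)]{vz08}
van der Vaart, A. W. and J. H. van Zanten (2008). Rates of contraction of posterior distributions based on Gaussian process priors. {\it Ann. Statist.} 36, 1435--1463.

\bibitem[van der Vaart and van Zanten(2009)]{vz09}
van der Vaart, A. W. and J. H. van Zanten (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse gamma bandwidth. {\it Ann. Statist.} 37, 2655--2675.

\bibitem[Yang and Tokdar(2015)]{yt15}
Yang, Y. and S. T. Tokdar (2015). Minimax-optimal nonparametric regression in high dimensions. {\it Ann. Statist.} 43, 652--674.

\bibitem[Yuan and Zhou(2016)]{yz16}
Yuan, M. and D.-X. Zhou (2016). Minimax optimal rates of estimation in high dimensional additive models. {\it Ann. Statist.} 44, 2564--2593.

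\end{thebibliography}

\end{document}
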